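# A Short Proof of the IID Anti-learning Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kowalczyk showed that if examples with opposite labels and different modes are more similar than examples with equal labels and different modes, then a kernel machine trained on a small sample is far worse than chance, both in ranking and in accuracy. We give a simpler proof of this theorem, with the same hypotheses and constants. It consists of one comparison of weighted averages and one union bound. The comparison applies directly to every increasing transformation of the kernel, and the union bound covers both performance metrics at once.

## 1 Introduction

A classifier *anti-learns* when its predictions on new data are reliably worse than a coin toss. Theorem 1 of Kowalczyk [1] establishes this behaviour for kernel machines on data divided into *modes*. Under a condition on the kernel, the machine with its bias removed errs on every mode missing from the training sample. Its area under the ROC curve (AROC) and its accuracy (ACC) are therefore small when the sample is small.

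The proof in [1] is already short. It reduces a transformed kernel to an untransformed one and determines the sign of the score. It then bounds AROC using a product formula and the maximisation of a quadratic, and bounds ACC by a separate calculation. We show that the reduction, the product formula, the maximisation and the separate calculation can all be dropped. Section 2 gives the theorem and the complete proof, which uses no outside result. Section 3 contains two examples, not needed for the proof, and Section 4 compares the two arguments.

**Links to related research.** The theorem is due to Kowalczyk [1], as is the plan of finding the sign of the score on unseen modes and then bounding the mass of the seen ones. We know of no proof of it other than his. Its predecessors [2,3] treat perfect anti-learning for class symmetric kernels; we rely on the accounts of them in [1,5]. Later work studies exclusive-or data experimentally [4] and kernel regression on the Boolean cube [5].

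Both of our ingredients are standard. Viewing a support vector machine as a difference of two class averages is the convex hull picture of Crisp and Burges [6] and of Bennett and Bredensteiner [7]. Controlling AROC by the two class-wise rates at a single threshold is familiar in ranking and ROC analysis [8,9]. Our contribution is their use to shorten this proof.

## 2 Anti-learning of Unseen Modes

### 2.1 The Setting

**Data.** Let $S$ be a space of states with a probability distribution $\Pr$. Each state $s$ has a measurement $x_s\in X$, a label $y_s\in\{\pm1\}$ and one of finitely many modes $M_s$. All events considered are assumed measurable, and both labels have positive probability. Put

$$P_{\max}:=\max_M \Pr[M_s=M],\qquad \pi_y:=\Pr[y_s=y],\qquad \pi:=\min(\pi_{-1},\pi_{+1}).$$

In [1] the states are the outcomes of a 0-sum game, the *WL-game*, and $x_s=As$ for a mixing matrix $A$. We shall not need this extra structure.

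**Kernel machines.** A *kernel* is any function $K:X\times X\to\mathbb R$, not necessarily symmetric or positive definite. Fix a training sample $s_1,\dots,s_n\in S$ with measurements $x_i$, labels $y_i$ and modes $M_i$. What follows holds for every sample, and so for an i.i.d. one. As in [1], a *kernel machine* for $K$ is a non-constant function $f=g+b$ on $X$, where $b\in\mathbb R$ and

$$g(x)=\sum_{i=1}^n y_i\alpha_iK(x_i,x),\qquad \alpha_i\ge0,\qquad \sum_{i=1}^n y_i\alpha_i=0. \tag{1}$$

We abbreviate $f(x_s)$ and $g(x_s)$ to $f(s)$ and $g(s)$.

**Performance metrics.** Draw $s_-$ and $s_+$ independently from $\Pr$ conditioned on the labels $-1$ and $+1$, respectively. Then

$$AROC(f,S):=\Pr[f(s_-)<f(s_+)]+\tfrac12\Pr[f(s_-)=f(s_+)], \tag{2}$$

$$ACC(f,S):=\tfrac12\Pr[f(s_-)<0]+\tfrac12\Pr[f(s_+)>0]. \tag{3}$$

These are the usual definitions. Equation (8) of [1] prints the tie term with a minus sign, so an upper bound for (2) covers that version too. Equation (9) of [1] prints the label $-1$ in both terms; (3) follows the verbal definition in Section 2.1 there.

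### 2.2 The Theorem and Its Proof

**Theorem 1 (Kowalczyk [1]).** *Let $k$ be a kernel and $b_0\in\mathbb R$ a constant with*

$$y_sy_{s'}\,k(x_s,x_{s'})<y_sy_{s'}\,b_0\qquad\text{whenever } M_s\ne M_{s'}. \tag{4}$$

*Let $\psi:\mathbb R\to\mathbb R$ be increasing on $k(X\times X)$, and let $f=g+b$ be a kernel machine for $K=\psi\circ k$. Then*

$$y_s\,g(s)<0\qquad\text{whenever } M_s\notin\{M_1,\dots,M_n\}. \tag{5}$$

*Moreover, with $B=-b$,*

$$AROC(f,S)\le \frac{nP_{\max}}{\pi},\qquad ACC(f+B,S)\le\frac{nP_{\max}}{2\pi}. \tag{6}$$

*Remark 1.* "Increasing" means strictly increasing, here and necessarily in [1], because (5) is otherwise false (see Section 3).

*Proof.* Fix a state $s$ whose mode is not among $M_1,\dots,M_n$. Put $K_i:=K(x_i,x_s)$, $I:=\{i:y_i=y_s\}$ and $J:=\{j:y_j\neq y_s\}$. By (1), the weights $\alpha_i$ have the same total $a$ on $I$ as on $J$, and $a>0$ because $f$ is not constant. For $i\in I$ and $j\in J$, condition (4) reads $k(x_i,x_s)<b_0<k(x_j,x_s)$, so $K_i<K_j$. Hence

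$$y_s\,g(s)=\sum_{i\in I}\alpha_iK_i-\sum_{j\in J}\alpha_jK_j\le a\Big(\max_{i\in I}K_i-\min_{j\in J}K_j\Big)<0,$$

which is (5).

Thus $W:=\{s: y_s\,g(s)\ge0\}$ is covered by at most $n$ modes. Every state that $g$ classifies correctly lies in $W$. So does at least one member of every pair with $f(s_-)\le f(s_+)$, since otherwise $g(s_-)>0>g(s_+)$. Therefore

$$\max\{AROC(f,S),\,2\,ACC(g,S)\}\le\Pr[s_-\in W]+\Pr[s_+\in W]\le\frac{\Pr[W]}{\pi}\le\frac{nP_{\max}}{\pi}, \tag{7}$$

where the middle step uses $\Pr[W]=\pi_{-1}\Pr[s_-\in W]+\pi_{+1}\Pr[s_+\in W]$. As $g=f+B$, this is (6). □

## 3 Examples

Both examples use a directly observed WL-game. All that matters is that $x_s=s$, that a state is specified by a mode and an arbitrary magnitude $\mu_s>0$, and that the mode determines the label. We take $r\ge2$ modes of each label, all equally likely.

**A transformed kernel need not satisfy (4).** Let $k(s,s')=-1$ if $y_s=y_{s'}$, and $k(s,s')=\mu_{s'}$ otherwise. Then (4) holds with $b_0=0$. The function $\psi(\xi)=\max(\xi,0)$ is strictly increasing on the range $\{-1\}\cup(0,\infty)$ of $k$, so Theorem 1 applies. For instance, one training example of each label, with unit weights, gives $g(s)=-y_s\mu_s$.

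However, if $\psi\circ k$ satisfied (4) with a constant $c$, we would have $0<c<\mu$ for every $\mu>0$. No such constant exists.

**The constants are optimal.** Let $2\le n<r$ and let $\psi$ be the identity. Put $k(s,s')=4n$ if $M_s=M_{s'}$, and $k(s,s')=-y_sy_{s'}$ otherwise. Again (4) holds with $b_0=0$. Take a sample with distinct modes and $n_y\ge1$ examples of label $y$, and set $\alpha_i=1/n_{y_i}$.

Then $y_sg(s)=-2$ on unseen modes, while $y_sg(s)=-2+(4n+1)/n_{y_s}>2$ on seen ones. So a pair $(s_-,s_+)$ is never tied, and it is correctly ordered exactly when at least one of its modes was seen. This gives

$$ACC(g,S)=\frac{n}{2r},\qquad AROC(g,S)=\frac nr-\frac{n_{-1}n_{+1}}{r^2}.$$

Since $nP_{\max}/\pi=n/r$, the accuracy bound in (6) is attained. For fixed $n$, the ratio of AROC to its bound tends to $1$ as $r\to\infty$.

The same data justify Remark 1. With the merely non-decreasing $\psi(\xi)=\max(\xi,1)$, the same weights give a non-constant $g$ that vanishes on every unseen mode.

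## 4 Discussion

**Kernels.** The proof in [1] begins by replacing $k$ with $\psi\circ k$ and $b_0$ with $\psi(b_0)$. This is valid when $\psi$ increases on the whole line. The theorem, however, assumes monotonicity only on the range of $k$, which need not contain $b_0$. In our first example no replacement constant works, so that route needs a further argument to reach the stated generality, such as choosing a constant for each test point. Our proof applies $\psi$ only to values of $k$ and needs no reduction.

**Ranking and accuracy.** Let $P_y$ be the probability of having label $y$ and a seen mode. For AROC, the proof in [1] uses independence to obtain the bound

$$1-(1-P_{-1}/\pi_{-1})(1-P_{+1}/\pi_{+1}).$$

It replaces the priors by their minimum inside this product, and then maximises the resulting quadratic over all ways of splitting $P_{-1}+P_{+1}$ between the labels. A second chain of estimates handles ACC. These two chains have nine steps in total, and the three linear inequalities in (7) replace all of them.

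**Independence and ties.** The argument for (7) never uses the independence of $s_-$ and $s_+$, and it bounds the whole of $\Pr[f(s_-)\le f(s_+)]$. The ranking bound therefore holds for any coupling of the two class distributions, even when every tie counts as a success.

## 5 Conclusions

The IID anti-learning theorem follows from two observations. On an unseen mode, every training example of the wrong label is more similar to the test point than every example of the right label, and the two labels carry equal total weight. Consequently a correct classification, or a correctly ordered pair, requires a test point to fall in one of the at most $n$ seen modes, and a union bound gives both estimates with their original constants.
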